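# No singularity-free local steering law converges almost globally for all admissible path equations

Claude

*Autonomous unpublished manuscript*

**Abstract**—The guiding vector field controller of Kapitanyuk, Proskurnikov and Cao steers a constant-speed unicycle towards a curve $\varphi=0$ and is undefined where $\nabla\varphi=0$. We ask whether a formula without this singularity can converge from almost all initial states for every equation satisfying their assumptions and their Hessian condition. The answer is negative for every memoryless law that is a fixed function of finitely many body-frame derivatives of $\varphi$ and is smooth wherever $\varphi>0$. One possibility is that the law fails, on a set of positive measure, for an equation of a straight line with no critical points. Otherwise every smooth Jordan curve has an admissible equation for which a set of initial states of positive measure is trapped away from the curve. The proof combines area contraction with Herman's stability theorem. If a singularity at $\nabla\varphi=0$ is allowed, almost global convergence is attainable.

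## I. Introduction

Aerial, marine and wheeled robots are often required to reach a planar curve and travel along it at a constant speed. The guiding vector field (GVF) controller of Kapitanyuk, Proskurnikov and Cao [1] does this using an implicit equation $\varphi(x,y)=0$ of the curve. It computes the turn rate from $\varphi$, its gradient and its Hessian at the robot's position. No parametrization, projection or memory is needed, and one formula serves all paths.

This formula is undefined at the critical points of $\varphi$. It is proved in [1] that almost all integral curves of the field reach the path if the critical points are finite in number and satisfy a Hessian condition, which excludes spurious local minima of $|\varphi|$. The authors also put forward the hypothesis that, under this condition, the robot converges from almost all initial states.

Several designs avoid singularities by using more information about the path. Yao et al. [2] add a virtual coordinate and use a parametrization. El-Hawwary and Maggiore [3] obtain a smooth global controller for a given strictly convex curve. The smooth fields of [4] are constructed from the curve as a whole. A cheaper remedy is to keep the local formula and patch it, for instance by regularizing a denominator or by holding the course near a critical point (see the review in [2]).

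Known impossibility results do not rule out such a patch. The topological obstruction in [2] excludes convergence of a guiding field from *all* points, and leaves room for an exceptional set of measure zero. Navigation functions achieve this weaker kind of convergence in a related problem [5]. The local homotopy obstructions of [6] give no information about periodic orbits.

In this paper we show that no smooth patch can work for all equations covered by the hypothesis of [1]. The result holds for every memoryless law that is a fixed function of the body-frame derivatives of $\varphi$, up to any finite order, and is smooth where $\varphi>0$. The law need not be derived from a vector field. The counterexamples have no spurious minima: outside the path, $\varphi$ has only nondegenerate saddles and maxima.

Section II defines the equations and the laws. Section III introduces the building blocks of the counterexamples, and Section IV assembles them into a trap. Section V gives a singular law that converges almost globally. Section VI discusses related ideas and the limits of the result.

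## II. Problem Setup

### A. The robot's model and the path equations

After rescaling time, the robot has unit speed:

$$\dot{\bar r}=\bar m(\alpha)=(\cos\alpha,\sin\alpha)^\top,\qquad \dot\alpha=\omega. \tag{1}$$

Its state is $z=(\bar r,\alpha)\in\mathbb R^2\times S^1$, where $\bar r=(x,y)$. "Almost all" refers to the volume $dx\,dy\,d\alpha$, and "smooth" means $C^\infty$.

The path is $\mathcal P=\{\varphi=0\}$. We write $\bar n=\nabla\varphi$, denote the Hessian by $H$, and let $\mathcal C_0$ be the set of critical points.

**Definition 1.** A smooth function $\varphi$ is an *admissible equation* of $\mathcal P$ if:

1. $\mathcal C_0$ is finite and disjoint from $\mathcal P$;
2. for each $\varkappa>0$, the function $|\varphi|$ has a positive lower bound outside the $\varkappa$-neighborhood of $\mathcal P$, and $|\bar n|$ has one outside the $\varkappa$-neighborhood of $\mathcal C_0$;
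3. $|\bar n|$ grows at most polynomially;
4. at every critical point, $\varphi H$ has a negative eigenvalue.

With the tracking error $e=\varphi$, an admissible equation satisfies Assumptions 1–4 of [1] and the conditions of the hypothesis in [1, Section IV-C].

### B. Local steering laws

Fix an integer $q\ge0$, and let $R_\alpha$ be the rotation by $\alpha$. The *jet* $j_z\varphi$ is the Taylor polynomial of degree $q$ at the origin of the function $\xi\mapsto\varphi(\bar r+R_\alpha\xi)$. It lists the derivatives of $\varphi$ in the robot's body frame.

**Definition 2.** A *local law* is a feedback

$$\omega=F(j_z\varphi), \tag{2}$$

where $F$ does not depend on $\varphi$. It is *regular* if $F$ is smooth on the set of all jets with positive constant term.

Nothing is required of $F$ where $\varphi\le0$. Applying a rigid motion to $\varphi$ applies the same motion to the trajectories.

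Recall the GVF $\bar v=E\bar n-k_n\varphi\bar n$ of [1], where $E=R_{-\pi/2}$ and $k_n>0$. Let $\delta$ be the angle from $\bar v$ to $\bar m$, and let $\omega_d$ be the rotation rate of $\bar v$ along the motion, so that $\dot\delta=\omega-\omega_d$. The controller $\omega=\omega_d-k_\delta\delta$ of [1] is a local law with $q=2$, but it is not regular.

Both $|\bar n|^2\omega_d$ and $|\bar n|\sin\delta$ are smooth functions of the jet. Hence, for $\varepsilon>0$, the patched controller

$$\omega=\frac{|\bar n|^2\omega_d-k_\delta|\bar n|\sin\delta}{|\bar n|^2+\varepsilon\varphi^2}$$

is regular. So is the product of $\omega_d-k_\delta\sin\delta$ with a smooth function of $|\bar n|^2$ that vanishes near zero.

### C. A technical assumption

**Assumption 1.** Let $\varphi=f(x)$, where $f$ is smooth, $f'>0$, and $f'(x)\to1$ as $|x|\to\infty$. Then almost every solution of (1), (2) starting in $\{\varphi>0\}$ comes arbitrarily close to the line $\mathcal P$.

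These equations are admissible and have no critical points. For them the GVF controller converges from every initial state [1, Corollary 3]. A law violating Assumption 1 therefore already has a counterexample, and we need to treat only the remaining laws.

## III. Hills and Their Properties

Throughout Sections III and IV a regular law is fixed. The robot moves in a field $\varphi=1+h$ with $h\ge0$ smooth, and we speak of the *trajectories of $h$*. They exist for all time. A $C^{q+1}$-small change of $h$ gives a $C^1$-small change of the closed-loop system.

The jet of the constant $1$ is called *flat*, and $\omega_0$ denotes the value of $F$ there.

### A. Hills

**Definition 3.** A smooth function $h\ge0$ is a *hill* if:

1. its *base* $\mathcal B=\{h>0\}$ is an open disc;
2. in an inner collar of $\partial\mathcal B$ it is radial, with negative radial derivative;
3. its critical points in $\mathcal B$ are nondegenerate saddles and maxima.

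A hill is *trapping* if, for a set of initial states of positive measure, the robot stays forever in a compact subset of $\mathcal B$.

**Lemma 1.** Suppose that some hill is trapping. Then every smooth Jordan curve $\mathcal P$ has an admissible equation for which a set of solutions of positive measure stays forever in a compact subset of $\{\varphi>0\}$. This equation has only nondegenerate critical points and equals $|\bar r|^2$ outside a compact set.

*Proof.* Some closed disc $\mathcal B'\subset\mathcal B$, bounded by a level circle of the collar, contains in its interior the forward trajectories from a set of positive measure. Translate the hill so that $\mathcal B'$ lies outside $\mathcal P$. Put $\varphi=1+h$ on $\mathcal B'$ and $\varphi=|\bar r|^2$ outside a large circle.

The region bounded by $\mathcal P$, $\partial\mathcal B'$ and the large circle is a disc with two holes. Extend $\varphi$ over it by the standard Morse function with one saddle, vanishing only on $\mathcal P$ and increasing towards the other two boundary curves. Inside $\mathcal P$, extend $\varphi$ by a negative function whose only critical point is a nondegenerate minimum. The result is admissible. ∎

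It thus suffices to find a trapping hill. A *bump* is a smooth, compactly supported, log-concave function $h\ge0$.

**Lemma 2.**

(a) Let $h\not\equiv0$ be a bump, and let $\Phi$ be a compactly supported diffeomorphism of the plane. Then $h\circ\Phi$ is a $C^\infty$-limit of hills with a common base. The base can be any open disc that is centered at a maximum point of $h$ and contains the supports of $h$ and $\Phi$.

(b) Let $g_1,\dots,g_N$ be hills whose bases have disjoint closures. There is a hill $p$, whose base contains these closures and any given compact set, such that

$$\varepsilon p+\sum_{i\in S}g_i$$

is a hill for all small $\varepsilon>0$ and all $S\subset\{1,\dots,N\}$. The same $p$ and $\varepsilon$ work if the $g_i$ are moved slightly.

*Proof.* (a) Let $\rho$ be the distance to the center of the disc, and let $\rho_0$ be its radius. Put

$$b=\exp\bigl(-1/(\rho_0^2-\rho^2)\bigr)\ \text{ for }\rho<\rho_0,\qquad b=0\ \text{ otherwise}. \tag{3}$$

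Then $h+\varepsilon b$ has negative radial derivative for $0<\rho<\rho_0$ and a nondegenerate maximum at the center. So it is a hill, and so is its composition with $\Phi$.

(b) A large disc with the $N$ bases removed carries a Morse function whose critical points are all saddles, and which is maximal on the inner circles and minimal on the outer one. Adding radial caps and a radial outer collar gives a hill $p$ with negative radial derivative on the boundary of each base.

In a thin collar of the $i$th base, $\varepsilon p+g_i$ has negative radial derivative. On the rest of this base it is $C^2$-close to $g_i$, so its critical points have the same types. Outside the bases with $i\in S$, the sum equals $\varepsilon p$. These properties survive small displacements of the $g_i$. ∎

An exponentially stable closed orbit persists under small perturbations. By Lemma 2(b), if a sum of hills with disjoint closed bases has such an orbit, then some hill is trapping.

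### B. Passages and area contraction

The divergence of the closed-loop vector field is $\partial\omega/\partial\alpha=F_\alpha(j_z\varphi)$, where $F_\alpha$ is a smooth function of the jet. It vanishes at the flat jet, which is invariant under rotations. For a piece of trajectory, put

$$J=\int F_\alpha\,dt .$$

On a cross-section, let $\mu$ be the flux measure, obtained by contracting the volume with the vector field. By Liouville's formula, the map between two cross-sections along the trajectories multiplies $\mu$ by $e^J$.

Let $h$ be supported in the closure of a disc $\mathcal B$ of radius less than $1/|\omega_0|$. Any radius is allowed if $\omega_0=0$. A *passage* is a piece of trajectory from an entry into $\mathcal B$ to the next exit.

The trajectory through a state tangent to $\partial\mathcal B$ is locally a circle or line of curvature $\omega_0$, lying outside $\mathcal B$. Hence passages cross $\partial\mathcal B$ transversally and persist under perturbations.

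**Lemma 3.** If almost every trajectory entering $\mathcal B$ leaves it, then either $J=0$ on all passages, or $J<0$ on some passage. The assumption holds if $\omega_0=0$ and $h$ is a hill that is not trapping.

*Proof.* The entering and the leaving states on $\partial\mathcal B$ have the same finite flux measure. The exit map is injective, so $\int e^J d\mu\le\int d\mu$ over the entering states. If $J\ge0$ everywhere, then $J=0$ almost everywhere, and hence on all passages by continuity.

A trajectory that stays in $\mathcal B$ for all $t\ge0$ cannot approach $\partial\mathcal B$. Otherwise the trajectory through a limiting boundary state would lie in $\overline{\mathcal B}$ for $|t|\le1$, which is impossible for both transversal and tangent states. So if entering trajectories of positive measure never leave, the hill is trapping. ∎

### C. Weak fields

Put $a=1/(100(|\omega_0|+1))$. A bump is *$\varepsilon$-small* if it is supported in a closed disc of radius $6a$ and $\|h\|_{C^{q+1}}\le\varepsilon$. For small $\varepsilon$ we have $|\omega|\le|\omega_0|+1$, so every trajectory crosses this disc almost straight.

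Let $G$ be a smooth function of the jet that vanishes at the flat jet. We call $G$ *null* if, for some $\varepsilon>0$, we have $\int G\,dt=0$ along every passage of every $\varepsilon$-small bump. The next lemma is in the spirit of Livšic's theorem [7].

**Lemma 4.** If $G$ is null, there is $\varepsilon'>0$ with the following property. Let $h\ge0$ be smooth and log-concave, and let $\|h\|_{C^{q+1}}\le\varepsilon'$ on the $6a$-neighborhood of an open set $U$. Then there is a smooth function $\Lambda$ on $U\times S^1$ such that

$$\dot\Lambda=G\ \text{ along the trajectories of }h,\qquad |\partial\Lambda/\partial\alpha|\le 1/2 .$$

It is invariant under the rigid motions preserving $h$ and $U$.

*Proof.* Take a smooth nondecreasing log-concave function $\sigma$, equal to $0$ on $(-\infty,-2a]$ and to $1$ on $[-a,\infty)$. For a state $z$, let $\xi_z$ be the longitudinal coordinate in its body frame, and let $\rho_z$ be the distance to its position.

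Let $\Lambda(z)$ be the integral of $G$ over $t\in[-3a,0]$ along the trajectory of $h\sigma(\xi_z)$ through $z$. Let $\Lambda^+(z)$ be the integral over $t\in[0,3a]$ along the trajectory of $h\sigma(-\xi_z)$ through $z$.

Suppose that the trajectory of $h$ goes from $z$ to $z'$ in time $t_1\in[0,a]$. The function

$$h\,\sigma(\xi_z)\,\sigma(-\xi_{z'})\,\sigma(4a-\rho_z)$$

is an $\varepsilon$-small bump if $\varepsilon'$ is small. Its passage through $z$ is almost straight. It consists of the piece defining $\Lambda(z)$, the piece from $z$ to $z'$, the piece defining $\Lambda^+(z')$, and two end pieces on which the jet is flat. Therefore

$$\Lambda(z)+\int_0^{t_1}G\,dt+\Lambda^+(z')=0 .$$

Taking $t_1=0$ gives $\Lambda^+=-\Lambda$, and then $\dot\Lambda=G$ follows. Smoothness and invariance hold by construction. The jets in the integral defining $\Lambda$ have derivatives $O(\varepsilon')$ with respect to $\alpha$, which gives the bound. ∎

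## IV. The Trap Construction

### A. Laws that turn in a constant field

**Lemma 5.** If $\omega_0\ne0$, then some hill is trapping.

*Proof.* In a constant field the robot moves on circles of radius $R=1/|\omega_0|$.

*Suppose that $F_\alpha$ is not null.* By Lemma 3 there are $\varepsilon$-small bumps, with $\varepsilon$ arbitrarily small, that have a passage with $J<0$. Start at a state $z_0$ just before this passage. Follow the trajectory until the heading has changed by $(2\pi/3)\operatorname{sign}\omega_0$.

The final state is $gz_0$, where $g$ is a rotation of order three. Add the images of the bump under $g$ and $g^2$. We obtain a closed orbit, near a circle of radius $R$, that passes once through each of the three bumps.

Let $P$ be the derivative of the map between cross-sections at $z_0$ and $gz_0$, followed by $g^{-1}$. In a constant field, a cross-section is parametrized by the centers of the circles, and this map rotates the centers by $\pm2\pi/3$. So for small $\varepsilon$ the eigenvalues of $P$ are complex conjugate. Their product is $e^J<1$.

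The return map has derivative $P^3$, so the orbit is exponentially stable. Since $a\le R/100$, Lemma 2 turns the three bumps into a trapping hill.

*Suppose that $F_\alpha$ is null.* Take $h=\varepsilon b$, where $b$ is the log-concave hill (3) with $\rho_0=3R$. Let $\beta$ be the heading relative to the radial direction. Then

$$\dot\rho=\cos\beta,\qquad \dot\beta=\omega-\rho^{-1}\sin\beta$$

is a planar system. For $\varepsilon=0$ it has the equilibrium $\rho=R$, $\sin\beta=\operatorname{sign}\omega_0$, with Jacobian determinant $R^{-2}>0$. This equilibrium persists for small $\varepsilon$.

By Lemma 4 with $G=F_\alpha$, the planar system preserves the area $\rho e^{-\Lambda}d\rho\,d\beta$. It is therefore locally Hamiltonian, and its Hamiltonian has a nondegenerate extremum at the equilibrium. The equilibrium is stable, and the hill is trapping. ∎

### B. Walls and lenses

From now on $\omega_0=0$ and Assumption 1 holds. A passage joins an incoming straight line to an outgoing one. Its *deflection* $\vartheta\in\mathbb R/2\pi\mathbb Z$ is the change of heading.

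We use the ray matrices of optics [8]. Mark a point on each of the two lines. For a hill, we mark the points nearest to the center of the base. A nearby line is described by its leftward offset $s$ at the marked point and its angular offset $\theta$.

In the coordinates $(s,\theta)$, the derivative of the passage map and the matrix of a straight flight of length $L$ are

$$M=\begin{pmatrix}A&B\\ C&D\end{pmatrix},\qquad T(L)=\begin{pmatrix}1&L\\0&1\end{pmatrix}.$$

Here $\det M=e^J$ and $C=\partial\vartheta/\partial s$.

Our first optical element is the *wall*

$$w(x)=xe^{-K/x}\ \text{ for }x>0,\qquad w(x)=0\ \text{ for }x\le0 .$$

It is log-concave, with $w'>0$ for $x>0$ and $w'\to1$ as $x\to\infty$.

**Lemma 6.** Let $F$ be null and $K$ large. For an open set of entry headings $\alpha$ of full measure in $(-\pi/2,\pi/2)$, the trajectory of $w$ entering $\{x>0\}$ leaves it again, with some heading $\alpha'$. These reflections satisfy

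$$C=0,\quad A=\frac{\cos\alpha'}{\cos\alpha}<0,\quad D=\frac{d\alpha'}{d\alpha}<0,\quad \int e^J\cos\alpha\,d\alpha\le2 . \tag{4}$$

*Proof.* For each $\eta>0$, the restriction of $1+w$ to $[\eta,\infty)$ extends to a function $f$ as in Assumption 1. Hence almost every trajectory starting in $\{x>0\}$ has $\inf x(t)\le0$.

We next exclude trajectories that approach $x=0$ without reaching it. For large $K$, Lemma 4 applies with $G=F$ and $U=\{x<a\}$. It gives a first integral

$$I=\alpha-\Lambda(x,\alpha),\qquad \partial I/\partial\alpha\ge1/2 .$$

Thus, while a trajectory is in $U$, its heading is a smooth function of $x$ and of the constant $I$. So $x(t)$ solves a scalar autonomous equation there.

Suppose that $x(t)>0$ for all $t\ge0$ and $\inf x(t)=0$. At some time $x<a$ and $\dot x<0$, and from then on $x(t)$ decreases to $0$. Zero is then an equilibrium of the scalar equation, so $I=I(0,\pm\pi/2)$. Such trajectories eventually lie in one of two surfaces and form a set of measure zero.

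Almost every trajectory starting in $\{x>0\}$ therefore reaches $x=0$. By invariance under translations in $y$, the same holds for almost every entry heading. The exit is transversal, since the line $x=0$ is a trajectory in both directions. So the set of returning headings is open.

Translation invariance also gives $C=0$ and the formula for $A$. It shows as well that $\alpha\mapsto\alpha'$ is injective. Finally, $e^J=AD=d\sin\alpha'/d\sin\alpha$, which gives $D<0$ and the inequality. ∎

The deflection $\alpha'-\alpha$ has negative derivative, so it equals $\pi$ for at most countably many headings. We call the other returning headings *good*. They have full measure.

We now bend the wall. Fix one or two reflections, and let $\chi$ be a bump equal to $1$ on a large disc containing them. Then $w\chi$ is a bump.

For small $\kappa>0$ put $O=(-1/\kappa,0)$. Choose diffeomorphisms $\Phi_\kappa$ that are supported in a fixed disc, tend to the identity in $C^\infty$ as $\kappa\to0$, and have first component $|\bar r-O|-1/\kappa$ near the support of $\chi$. The *bent wall* is $w_\kappa=(w\chi)\circ\Phi_\kappa$. The chosen reflections persist in it.

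Near a reflected trajectory, $w_\kappa$ is invariant under small rotations about $O$. Such a rotation moves the incoming line in the direction $(s,\theta)=(d,1)$, where $d$ is the component along the line of the vector from $O$ to the marked point. It turns the outgoing line by the same angle. Hence $Cd+D=1$. Since $\kappa d\to\cos\alpha$, we obtain

$$C=\kappa\,(c+o(1)),\qquad c=\frac{1-d\alpha'/d\alpha}{\cos\alpha}>0 . \tag{5}$$

**Definition 4.** A *lens sequence* is a sequence of hills $h_n$ with bases of bounded radii, each with a chosen passage, such that

$$\vartheta_n\to\vartheta_*\ne\pi,\quad M_n\to M_*,\quad C_*=0,\quad 0<\det M_*\le1,\quad A_*C_n<0 .$$

Note that $A_*$ and $D_*$ have the same sign, and that $\lim J_n\le0$.

**Lemma 7.** A lens sequence exists. If $F$ is not null, it can be chosen so that every trajectory entering the base of $h_n$ leaves it with $|\vartheta|<1$.

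*Proof.* Suppose that $F$ is not null. By Lemma 2(a) there are hills $h_n\to0$ in $C^{q+1}$, with bases of radius $13a$, each of which deflects some line. Their deflections tend to $0$ and their matrices tend to the identity, uniformly over all incoming lines.

On the family of lines parallel to a deflected one, $\vartheta$ is a nonzero compactly supported function of the offset. Its derivative $C$ is therefore negative somewhere. Choose this passage.

Suppose that $F$ is null. By (4), some good heading has $J\le0$. Take its reflection in the walls $w_\kappa$ with $\kappa\to0$, and approximate these walls by hills using Lemma 2(a). If the approximations are close enough, (4) and (5) give $A_*<0<C_n$ and the other required properties. ∎

We fix such a sequence.

### C. Closed orbits

**Lemma 8.** Let a hill $h$ have a passage with $C\ne0$. Then there is $N\ge3$ such that, for all large $n$, the following holds.

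There is a continuous family, indexed by $\lambda$ in an interval, of arrangements of $N$ copies of $h$ and $N$ copies of $h_n$ with disjoint closed bases. Each arrangement has a closed orbit that meets every closed base in exactly one passage. Its return map has derivative $P(\lambda)^N$, where

$$\det P(\lambda)=e^{J+J_n},$$

and $\operatorname{tr}P(\lambda)$ is a polynomial taking all values in $[-2,2]$. Here $J$ belongs to a passage of $h$ that can be taken arbitrarily close to the given one.

*Proof.* Since $C\ne0$, a lateral shift of the incoming line changes $\vartheta$. After a small shift we have $\vartheta\ne\pi$ and $\vartheta+\vartheta_*=2\pi l/N$, with $l,N$ coprime and $N\ge3$. For large $n$, a further shift, tending to zero, gives $\vartheta+\vartheta_n=2\pi l/N$.

Fix a small $\gamma>0$, and put

$$L_1=\gamma\lambda/|C_n|,\qquad L_2=\lambda/|C_n|,\qquad \lambda\in[\lambda_0/2,\,2\lambda_0],\qquad \lambda_0=|A_*|+|D_*|/\gamma .$$

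Place the hills so that the robot passes through $h$, flies the distance $L_1$, makes the chosen passage through $h_n$, flies $L_2$, and repeats this at the next copies. Distances are measured between marked points. One period is carried to the next by a rotation through $2\pi l/N$, so the trajectory closes after $N$ periods.

We must check that the hills do not obstruct other parts of the trajectory. Rescale the picture by $1/L_2$ and let $n\to\infty$. The bases shrink to the vertices of a polygon whose sides have lengths $\gamma$ and $1$ alternately.

For $\gamma=0$ this is a regular, possibly star, $N$-gon. Its sides are chords of a circle and contain no vertices other than their endpoints. For small $\gamma>0$, each vertex splits into two, with turning angles $\vartheta\ne\pi$ and $\vartheta_*\ne\pi$. So each vertex still lies only on its own two sides. This proves the claim for large $n$, uniformly in $\lambda$.

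The matrix of one period is $P=T(L_2)M_nT(L_1)M$. Direct multiplication gives

$$\operatorname{tr}P=C\,(A_nL_1+D_nL_2+C_nL_1L_2)+O(1).$$

Since $A_*C_n<0$, we obtain

$$|C_n|\operatorname{tr}P\ \longrightarrow\ (\operatorname{sign}A_*)\,C\,\gamma\lambda\,(\lambda_0-\lambda).$$

The limit has opposite signs at the two ends of the interval, and $C_n\to0$. So the trace covers $[-2,2]$ for large $n$. ∎

### D. Contraction produces a trap

**Lemma 9.** Suppose that no hill is trapping. Then:

(a) no hill has a passage with $J<0$ and $\vartheta\ne\pi$;

(b) if $F$ is null, no hill has a passage with $J<0$.

*Proof.* (a) Suppose first that such a passage has $C\ne0$. Apply Lemma 8 with $n$ so large that $J+J_n<0$, and choose $\lambda$ with $\operatorname{tr}P=0$. The eigenvalues of $P$ are $\pm i\,e^{(J+J_n)/2}$. The closed orbit is exponentially stable, so some hill is trapping, a contradiction.

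Now let $C=0$, so that $A\ne0$. Place a copy of $h_n$ at a large distance $L$ along the outgoing line, so that the robot makes its chosen passage next. Since $\vartheta\ne\pi$ and $\vartheta_*\ne\pi$, the initial and final rays meet no other base.

The combined passage has matrix $M_nT(L)M$, whose lower left entry is $C_nA\ne0$. It has $J+J_n<0$ for large $n$. By Lemma 2(b), a single hill has a passage with both properties. A small lateral shift makes its deflection different from $\pi$, and we are in the previous case.

(b) Apply (a) to hills approximating $w\chi$. It follows that $J\ge0$ at every good heading of the wall. By (4), $J=0$ at all of them.

Suppose that a hill $h$ has a passage with $J<0$. By (a), all nearby passages have $\vartheta=\pi$. Their matrices thus have $C=0$, $D=1$ and $A=e^J>0$.

Choose a good heading $\alpha_1$ such that $\alpha_2=\alpha_1'-\pi$ is also good. This is possible because $\alpha\mapsto\alpha'$ is a local diffeomorphism. Place $h$ far along the ray reflected from the wall, so that it sends the robot back to the wall with heading $\alpha_2$.

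The distance between the two reflections does not depend on how far away $h$ is. We may therefore first fix $\chi$ and the base used to approximate $w_\kappa$, and then place $h$ outside this base. The initial and final rays miss $h$, because both headings are good.

Replace the wall by $w_\kappa$. For small $\kappa$ the triple passage persists and still has negative $J$. Its matrix is $M_2QM_1$, where $M_1,M_2$ belong to the reflections, and $Q$ is bounded and upper triangular with diagonal $(A,1)$. By (5), the lower left entry is

$$C_2(AA_1+Q_{12}C_1)+D_2C_1=\kappa\,\bigl(c_2AA_1+c_1D_2+o(1)\bigr).$$

It is nonzero for small $\kappa$, since $c_1,c_2,A>0$, while $A_1$ and $D_2$ have negative limits.

By Lemma 2, a single hill has a passage with $J<0$ and $C\ne0$. After a small lateral shift, this contradicts (a). ∎

### E. The main result

If no passage contracts area, the trap has to be of a different kind. We use the following consequence of Herman's last geometric theorem, which needs no twist condition. A number $\nu$ is *Diophantine* if $|j\nu-l|\ge c\,j^{-\tau}$ for some $c,\tau>0$ and all integers $j\ge1$ and $l$. Such numbers are dense.

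**Lemma 10** (Herman; see Fayad and Krikorian [9]). Let a smooth area-preserving diffeomorphism of the plane have a fixed point with multipliers $e^{\pm2\pi i\nu}$, where $\nu$ is Diophantine. Then the fixed point is Lyapunov stable.

The lemma also applies to a local diffeomorphism preserving a smooth area form. Indeed, in Darboux coordinates its germ extends to an area-preserving diffeomorphism of the plane.

**Theorem 1.** Let a regular local law of any order satisfy Assumption 1. Then every smooth Jordan curve $\mathcal P$ has an admissible equation $\varphi$ for which the solutions from a set of initial states of positive measure stay forever in a compact set disjoint from $\mathcal P$. The function $\varphi$ has only nondegenerate critical points, has no local minimum outside $\mathcal P$, and equals $|\bar r|^2$ outside a compact set.

*Proof.* By Lemma 1 and its proof, it suffices to find a trapping hill. By Lemma 5 we may assume $\omega_0=0$. Suppose that no hill is trapping.

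Call a hill *conservative* if $J=0$ on all its passages. By Lemmas 3 and 9, a hill is conservative if none of its passages has deflection $\pi$. If $F$ is null, every hill is conservative. By Lemma 7, all the lenses $h_n$ are conservative in either case.

*An elliptic orbit.* Apply Lemma 8, taking one of the lenses as $h$. Then $\det P=1$. On some short closed interval of values of $\lambda$, the closed orbit has nonreal multipliers $e^{\pm2\pi i\nu(\lambda)}$, with $\nu$ nonconstant.

Let $g_1,\dots,g_{2N}$ be the hills of the arrangement, in the order in which the orbit visits them. Take $p$ from Lemma 2(b), with a base containing the orbits, and shorten the interval if necessary. Put

$$u_0=\varepsilon p,\qquad u_i=\varepsilon p+g_i,\qquad u=\varepsilon p+\sum_{i=1}^{2N}g_i .$$

For small $\varepsilon$ all these functions are hills. The closed orbit persists in $u$ and depends continuously on $\lambda$, since its multipliers differ from $1$.

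The hills $u_0,\dots,u_{2N}$ are conservative. If $F$ is null, this has already been shown. Otherwise, by Lemma 7 and compactness, none of their passages has deflection $\pi$ when $\varepsilon$ is small.

*An invariant area.* Take a small cross-section $\Sigma_i$ in the middle of the flight preceding $g_i$, with $\Sigma_{2N+1}=\Sigma_1$. For $z\in\Sigma_i$, consider the almost straight passage of $u_0$ through $z$. Let $\Lambda(z)$ be the value of $J$ on its part before $z$. This function is smooth. Since $u_0$ is conservative, the part after $z$ has $J=-\Lambda(z)$.

Let the trajectory of $u$ go from $z\in\Sigma_i$ to $z'\in\Sigma_{i+1}$. The passage of $u_i$ through $z$ is a trajectory of $u_0$ before $z$, of $u$ between $z$ and $z'$, and of $u_0$ after $z'$. Since $u_i$ is conservative,

$$\Lambda(z)+J(z,z')-\Lambda(z')=0 .$$

Summing over $i$, we find that the return map of $u$ on $\Sigma_1$ preserves the smooth area $e^{-\Lambda}\mu$.

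*Stability.* The derivative of this return map has determinant $1$ and is uniformly close to $P(\lambda)^N$. Its multipliers are therefore $e^{\pm2\pi i\tilde\nu(\lambda)}$, with $\tilde\nu$ continuous and nonconstant. Choose $\lambda$ so that $\tilde\nu(\lambda)$ is Diophantine.

By Lemma 10, all trajectories starting near the closed orbit stay near it forever. The hill $u$ is trapping, a contradiction. ∎

**Corollary 1.** No regular local law, of any finite order, brings the robot to the path from almost all initial states for all admissible equations.

*Proof.* If Assumption 1 fails, an equation of a straight line is a counterexample. Otherwise Theorem 1 applies. ∎

## V. A Singular Law

The next elementary result shows that regularity cannot be dropped from Corollary 1. Consider the local law

$$\omega=\omega_d-k_\delta\bigl(|\bar n|+|\bar n|^{-1}\bigr)\sin\delta,\qquad k_\delta>0, \tag{6}$$

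which is smooth wherever $\bar n\ne0$. A similar use of a singular gain to keep a vehicle away from a singularity appears in [10].

**Theorem 2.** For every admissible equation and almost every initial state, the solution of (1), (6) exists for all $t\ge0$ and $\operatorname{dist}(\bar r(t),\mathcal P)\to0$.

*Proof.* In the time $\tau$ defined by $d\tau=dt/|\bar n|$, the closed loop is

$$\frac{d\bar r}{d\tau}=\frac{R_\delta\bar v}{\sqrt{1+k_n^2\varphi^2}},\qquad \frac{d\delta}{d\tau}=-k_\delta(1+|\bar n|^2)\sin\delta . \tag{7}$$

This system is smooth on all of $\mathbb R^2\times S^1$, and the circles over $\mathcal C_0$ are invariant.

At an equilibrium $(\bar r_*,0)$ with $\bar r_*\in\mathcal C_0$, the linearization is block triangular. One block is a positive multiple of $(E-k_n\varphi I_2)H$. This matrix has trace $-k_n\varphi\operatorname{tr}H$ and determinant $(1+k_n^2\varphi^2)\det H$. Since $\varphi H$ has a negative eigenvalue, the block has an eigenvalue with positive real part.

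By the center-stable manifold theorem, the states converging to these finitely many equilibria have measure zero. Discard them, together with the states having $\delta=\pi$.

Suppose that a remaining solution converges in position to a critical point, in finite or infinite time $t$. Then $\tau\to\infty$, and (7) gives $\delta\to0$, which has been excluded. Hence the solution exists for all $t\ge0$ and does not converge to $\mathcal C_0$. Also $\delta\to0$, since the gain in (6) is at least $2k_\delta$.

Along the solution,

$$\dot\varphi=|\bar n|\,\frac{\sin\delta-k_n\varphi\cos\delta}{\sqrt{1+k_n^2\varphi^2}} .$$

Fix $\eta>0$. At all large times, $|\varphi|\ge\eta$ implies $\frac{d}{dt}|\varphi|\le-c_\eta|\bar n|$, with $c_\eta>0$. A Lipschitz curve that does not converge to $\mathcal C_0$ has $\int_0^\infty|\bar n|\,dt=\infty$ [1, Lemma 1]. So the solution enters the set $|\varphi|\le\eta$ and stays there. Thus $\varphi\to0$, and condition 2 of Definition 1 completes the proof. ∎

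## VI. Discussion

### A. Relation to previous work

The obstruction of [2] concerns one guiding field and guarantees only that some initial point fails. Theorem 1 concerns a formula used for all equations, and produces failure on a set of positive measure. It is consistent with the designs in [2]–[4], which use information that a local law does not have.

In spirit, Corollary 1 is close to Budach's theorem that every finite automaton is defeated by some planar maze [11]. The proofs are unrelated. The trace criterion behind Lemma 8 comes from the theory of optical resonators [8]. Elliptic islands in billiard-like systems were constructed, for example, by Donnay [12]. The additional difficulty here is that the steering law is arbitrary and the field is not allowed to have local minima.

### B. Limitations and further extensions

First, the law and its gains are fixed before the equation is chosen. Every setting of the gains has a counterexample, but we make no claim about gains tuned to a given $\varphi$. The size of the trap and the number of critical points depend on the law, and the slopes of $\varphi$ in the trap may be very small.

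Second, the theorem does not cover laws with memory, such as the integral controller in [13], or laws using absolute position or a compass. It also does not cover discontinuous or singular laws. In particular, it does not decide the hypothesis of [1] for the original controller, which is not regular.

Third, we have not settled whether a singularity at the *degenerate* critical jets alone would suffice for almost global convergence. Nor do we know whether the equation in Theorem 1 can always be chosen with a single critical point.

## VII. Conclusions

Under the assumptions and the Hessian condition of [1], a single memoryless formula in the body-frame derivatives of $\varphi$ can bring a constant-speed unicycle to the path from almost all initial states. No such formula is smooth at all jets with $\varphi>0$, however many derivatives it uses. A smooth formula either fails on a straight line or, for every smooth Jordan curve, is trapped on a set of positive measure by some admissible equation of that curve.
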